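# Online Fair Division with Joint Frequency Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency predictions tell an online allocation algorithm which values each agent will see, but not how the values of different agents line up. They suffice for share-based fairness and, in general, fail for envy-based fairness. We ask how much of the missing correlation is needed. *Predictions of order $k$* give the joint multiset of values of every $k$ agents. We consider $n$ agents with additive valuations over indivisible goods, exact predictions, and an adaptive adversary. If $n\ge(16k)^{28k}$, we show that no positive approximation of EF1 can be guaranteed, so the order must be $\Omega(\log n/\log\log n)$. This is tight up to a factor of $O(\log\log n)$: order $O(\log n)$ suffices for exact EF1, for any number of goods. For a positive approximation of EFX, the required order is $\log_2 n\pm O(\log\log n)$. Our algorithms are deterministic, but we do not claim that they run in polynomial time.

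## 1 Introduction

In online fair division, indivisible goods appear one by one, and each must be handed to an agent before the next is seen. With no knowledge of the future, even approximate envy-freeness up to one good (EF1) is out of reach. Neoh, Peters, and Teh (2026) therefore studied what forecasts can achieve. Their strongest forecast, *frequency predictions*, lists the values that each agent will see, without their order. They showed that it recovers every share guarantee that is feasible offline, as well as envy-freeness up to any good (EFX) for two agents.

Envy among more agents is harder. The same paper rules out every positive approximation of EFX for $n\ge3$, and ends by asking what minimal information would give EF1 for all $n$. Neoh and Teh (2026) then proved that frequency predictions allow a positive approximation of EF1 exactly when $n\le4$.

Both impossibilities exploit the fact that separate lists do not reveal whether two agents want the same goods. One remedy is to predict values jointly for pairs of agents, which is plausible because envy is a relation between two agents. At the other extreme, a joint prediction for all $n$ agents lists the goods themselves and makes the problem an offline one. This leads to our question: *how many agents must be predicted together for envy-based fairness to become possible?*

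### 1.1 Our Contributions

We study *predictions of order $k$*, which give the joint multiset of values of every set of at most $k$ agents. Throughout, valuations are nonnegative and additive, predictions are exact, the adversary is adaptive, and fairness is judged on the final allocation.

In Section 3, we show that no fixed order works for all $n$. No positive approximation of EF1 is possible when $n\ge(16k)^{28k}$, even with $n+1$ goods and four distinct values. For EFX, the same holds when $n\ge(k+1)(2^{k-1}+1)$. To our knowledge, the earlier impossibilities cover only $k=1$.

In Section 4, we show that order $\log_2n+\log_2\log_2n+O(\log(1/\varepsilon))$ recovers any offline approximation of EF1 or EFX up to a factor $1-3\varepsilon$. This determines the threshold for approximate EFX, including its leading constant.

In Section 5, we show that order $32\log_2n+59$ suffices for *exact* EF1, however many goods arrive. Within this hierarchy of predictions, the question of Neoh, Peters, and Teh is thus answered up to a factor of $O(\log\log n)$. Table 1 summarizes the results.

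| Property | Order 1 (prior work) | No positive approximation | Guarantee |
|---|---|---|---|
| EF1 | no positive approximation for $n\ge5$ | $k\le(\frac1{28}-o(1))\frac{\ln n}{\ln\ln n}$ | exact for $k\ge32\log_2n+59$ |
| EFX | no positive approximation for $n\ge3$ | $k\le\log_2n-\log_2\log_2n$ | $0.6$ for $k\ge\log_2n+\log_2\log_2n+O(1)$ |

*Table 1: Fairness with exact predictions of order $k$, for $n\ge4$ additive agents.*

### 1.2 Further Related Work

**Online Fair Division with Predictions.** Benadè et al. (2018) bound the growth of envy when nothing is predicted. Chen (2026) studies noisy predictions of every good's whole value vector, which correspond to order $n$. Under budget constraints, Cohen et al. (2026) show that predicting values and sizes separately is insufficient. We are not aware of work on orders strictly between $1$ and $n$.

**Bounded Indistinguishability.** Set systems with the same small intersections are the subject of approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996; see also Bogdanov et al., 2016). We borrow the even/odd construction familiar from visual cryptography (Naor and Shamir, 1994), interpolation at quadratically spaced points (Špalek, 2008), and $k$-wise independence from polynomials (Joffe, 1974). Lemma 4.1 is a form of the classical bound on the size of a combinatorial trade (Hwang, 1986).

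**Repeated Goods and Subsidies.** Offline, having many copies of each good lets differences between valuations absorb rounding errors (Gorantla et al., 2023; Gagushin et al., 2025). We use this principle online, where we must also handle agents whose valuations are arbitrarily close. We further use the subsidy theorem of Brustle et al. (2020), with plentiful goods acting as money, in the spirit of Bei et al. (2021).

## 2 Preliminaries

There is a set $N=[n]$ of $n\ge2$ agents and a finite set $G$ of goods. Agent $i$ has an additive valuation $v_i\ge0$. We identify a good with its vector of values and treat sets of goods as multisets. An allocation $(A_1,\dots,A_n)$ is a partition of $G$.

**Definition 2.1 (EF1 and EFX).** Let $\alpha\in(0,1]$. An allocation is *$\alpha$-EF1* if, for all $i\ne j$ with $A_j\neq\varnothing$, the inequality $v_i(A_i)\ge\alpha\,v_i(A_j\setminus\{g\})$ holds for some $g\in A_j$. It is *$\alpha$-EFX* if the inequality holds for all $g\in A_j$. We omit $\alpha$ when it is $1$.

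**Definition 2.2 (Predictions of order $k$).** The *predictions of order $k$* for $G$ are the multisets $V_S=\{(v_i(g))_{i\in S}:g\in G\}$ for all $S\subseteq N$ with $|S|\le k$.

**Online Setting.** The algorithm first receives the predictions. It then sees the value vector of each arriving good and allocates that good irrevocably. The adversary chooses each good after seeing all earlier decisions, subject to the whole sequence matching the predictions. A guarantee must hold for every outcome, so our impossibilities also apply to randomized algorithms.

We use randomness only as a proof device, through a standard observation (Ben-David et al., 1994; Benadè et al., 2018).

**Lemma 2.3.** *Fix the predictions. If a randomized algorithm achieves a property with positive probability against every adaptive adversary, then some deterministic algorithm always achieves it.*

*Proof.* The predictions fix the number of goods and leave finitely many possible vectors. The interaction is therefore a finite game of perfect information, and one player has a deterministic winning strategy. A winning strategy for the adversary would defeat the randomized algorithm with probability one. ∎

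## 3 Impossibilities with Predictions of Low Order

We start with EFX. The even subsets of $[k+1]$ and the odd subsets look alike on any $k$ coordinates, but only the even ones include the empty set. An adversary can use this to hide whether a good that nobody wants is coming.

**Theorem 3.1.** *Let $k\ge1$ and $n\ge(k+1)(2^{k-1}+1)$. Given predictions of order $k$, no online algorithm guarantees $\alpha$-EFX for any $\alpha>0$.*

This argument does not extend to EF1, because an extra good can safely go to any unenvied agent. The adversary must first make every nonempty bundle envied, and the envious agents must also want the goods that come later. For this we hide a much larger difference.

We group the agents into *types*. A *block* is a list of goods that specifies which types *like* each good.

**Lemma 3.2.** *Let $k\ge1$, let $s=2^{20}k^6$, and let $q\in[4s^2,8s^2]$ be a prime. For some $b$ with $q\le b\le(2^{51}k^{14})^k$, there is a collection of blocks, each with $b$ goods and $q$ types, with the following properties.*

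1. *On any set of at most $k$ types, each pattern of likes occurs equally often in all blocks of the collection.*
2. *Some block is* cold: *at least $7b/8$ of its goods are liked by no type.*
3. *For every family $\mathcal F$ of at most $b^2$ sets of types, each of size at least $s$, some block is* hot for $\mathcal F$: *for any two of its goods, possibly equal, every set in $\mathcal F$ contains a type that likes both.*

The adversary splits the agents into two sides and plays three phases. It first sends goods of equal value to everyone. It then sends goods that are cold for the side with more empty bundles and hot for the other side, which creates envy in both directions. A final block forces some agent to hold two goods.

The three phases follow the pattern of the argument of Neoh, Peters, and Teh (2026) for the setting without information. As in Neoh and Teh (2026), there are $n+1$ goods and four value levels.

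**Theorem 3.3.** *Let $k\ge1$ and $n\ge(16k)^{28k}$. Given predictions of order $k$, no online algorithm guarantees $\alpha$-EF1 for any $\alpha>0$. This holds even with $n+1$ goods and values in $\{1,K,K^2,K^3\}$, for any $K>1/\alpha$.*

## 4 Approximate Guarantees with Predictions of Logarithmic Order

Both constructions hide information among at least $2^k$ goods. Exponentially many goods are in fact necessary.

**Lemma 4.1.** *Let $k\ge2$, and let $Y$ consist of all goods of a multiset $X$ that satisfy a given condition on the values of at most two given agents. If $|Y|<2^{k-2}$, then the predictions of order $k$ for $X$ determine $Y$.*

Call a multiset $R$ of goods *$L$-dense* if, for all agents $i,j$, every pair $(v_i(g),v_j(g))$ that occurs in $R$ occurs at least $L$ times.

**Corollary 4.2.** *Predictions of order $k\ge2$ determine a partition $G=H\cup R$ in which $H$ is known completely and $R$ is $2^{k-2}$-dense. The predictions of order $k$ for $R$ are known, and an arriving good's vector shows which part it belongs to.*

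*Proof.* Start with $R=G$. While some pair of values of two agents occurs in $R$ fewer than $2^{k-2}$ times, reconstruct the goods that carry it by Lemma 4.1. Move them to $H$ and subtract them from the predictions. All copies of a vector move together. ∎

A dense multiset can be split almost evenly online, which gives the following transfer from the offline setting.

**Theorem 4.3.** *Let $\varepsilon\in(0,1/4]$ and $J=n(1+\lceil1/\varepsilon\rceil)$, and suppose that $2^{k-2}>3J\ln(2nJ)/\varepsilon^2$. If every offline instance with $n$ additive agents has an $\alpha$-EFX allocation, then a deterministic online algorithm with predictions of order $k$ guarantees $(1-3\varepsilon)\alpha$-EFX. The same holds for EF1.*

Offline, $\frac{\sqrt5-1}2$-EFX allocations always exist for additive valuations (Amanatidis et al., 2020). Taking $\varepsilon=1/200$ and combining with Theorem 3.1 locates the threshold for EFX.

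**Corollary 4.4.** *For $n\ge4$, no positive approximation of EFX can be guaranteed with order $1\le k\le\log_2n-\log_2\log_2n$. Order $\log_2n+\log_2\log_2n+O(1)$ suffices for $0.6$-EFX.*

## 5 Exact EF1

The order in Theorem 4.3 grows as $\varepsilon\to0$. For EF1, this dependence can be removed.

**Theorem 5.1.** *For $n\ge2$, given predictions of order $k\ge32\log_2n+59$, there is a deterministic online algorithm that always returns an EF1 allocation.*

We allocate $H$ offline so that money could remove the resulting envy, and let $R$ play the role of the money. This reduces the theorem to the following statement, in which $w_j$ is a small head start for agent $j$.

**Proposition 5.2.** *Let $L=2^{k-2}\ge2^{57}n^{32}$. Let $R$ be $L$-dense with $v_i(R)=1$ for all $i$, let $\tau_i=\max_{g\in R}v_i(g)$, and let $w_1,\dots,w_n\in[0,n/L]$. Given predictions of order $k$, a deterministic online algorithm can allocate $R$ so that, for all $i\ne j$, the bundle $A_j$ contains a good worth $\tau_i$ to agent $i$, and*
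$$w_j+v_i(A_j)-\tau_i\le w_i+v_i(A_i).$$

We describe a randomized algorithm, to which we then apply Lemma 2.3. Let $d_{ij}=\sum_{g\in R}|v_i(g)-v_j(g)|$. Density gives
$$\tau_i\le1/L\qquad\text{and}\qquad|v_i(g)-v_j(g)|\le d_{ij}/L\quad\text{for all }g\in R.\tag{1}$$
We use the parameters
$$c=\frac1{8n^4},\quad\eta=\frac c{4n^2},\quad\delta=\frac\eta{2n},\quad C=2^{16}n^{10},\quad E=16nC,\quad M=64n^2E^2.$$
The assumption on $L$ then reads $L\ge64n^2M/\eta$.

The algorithm tracks a fractional allocation in which each agent prefers her own share by a margin proportional to $d_{ij}$.

**Lemma 5.3.** *If $v_i(R)=1$ for all $i$, then predictions of order $3$ determine a rule that maps each good $g$ to a probability vector $x(g)$ such that, for all $i,j$,*
$$|x_i(g)-x_j(g)|\le\frac1{4n^2}\qquad\text{and}\qquad\sum_{g\in R}v_i(g)\bigl(x_i(g)-x_j(g)\bigr)\ge c\,d_{ij}.$$

This margin absorbs the rounding errors between agents who are far apart. Agents who are close must be balanced to within a single good. Link $i$ and $j$ if $d_{ij}\le(7nM/\eta)\max\{\tau_i,\tau_j\}$, and call the connected components *clusters*.

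A good is *large* for $j$ if $v_j(g)>\tau_j/(2E)$. When few of $j$'s large goods remain, Lemma 4.1 reveals them, and we choose their recipients before they arrive. A good is *settled* once its recipient is fixed. The score $z_j$ records how far agent $j$ is ahead of her fractional share.

---

**Algorithm 1: Allocating a dense multiset**

Initially $z_j=w_j$ for all $j$, the counter $\theta$ is $0$, and every agent is *open*. A good that is already settled when it arrives goes to its fixed recipient. When an unsettled good $g$ arrives, do the following.

1. **Ordinary step.** Sort the agents by nondecreasing score, and let $\rho_j$ be $(n+1)/2$ minus the position of $j$. Give $g$ to $j$ with probability $p_j=x_j(g)+\eta\rho_j$. For every $j$, add $v_j(g)(\mathbf 1[g\in A_j]-x_j(g))$ to $z_j$.
2. **Forming a batch.** Set $B=\varnothing$. While some open agent $j$ has fewer than $M$ large goods among the unsettled goods outside $B$:
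   - Let $\sigma_j$ be her $2M$-th largest value among the unsettled goods outside $B$, or $0$ if there are fewer than $2M$ of them.
   - Add to $B$ every unsettled good that she values above $\sigma_j$, and *close* $j$.

   A good is *medium* for a closed agent $j$ if its value to her lies in $[\sigma_j,\tau_j/(2E)]$.
3. If $B\neq\varnothing$ or no unsettled good remains, add $\eta n$ to $\theta$. If $B=\varnothing$, skip Steps 4–6.
4. **Charge.** Subtract $\sum_{h\in B}v_j(h)x_j(h)$ from each $z_j$, and add $|B|/L$ to $\theta$.
5. **Sponsors.** The agents pick the goods of $B$ in rounds, with two turns per agent in each round. The agent who picks a good is its *sponsor*.
   - On her first turn, an agent picks her most valuable remaining good.
   - On her second turn, she picks a medium good if she was closed in this batch and one remains. Otherwise she passes.
6. **Handouts.** Process all goods picked on first turns (*stage 1*), then all goods picked on second turns (*stage 2*). A good $h$ with sponsor $a$ is settled on an agent $j$ in $a$'s cluster who minimizes $z_j+\theta d_{ja}$. Add $v_j(h)$ to $z_j$ and $1/L$ to $\theta$.

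---

Each closing adds fewer than $2M\le L$ goods, selected by one agent's values. The predictions for the unsettled goods outside $B$ are known by subtraction, so Lemma 4.1 identifies the added goods. Hence the algorithm is online. Also, $\sum_jp_j=1$ and $p_j\ge\frac1n-\frac1{4n^2}-\frac{\eta n}2\ge\frac1{2n}$.

In the analysis, an agent's last large goods remove the imbalance accumulated so far. Her medium goods then create enough room for all later errors.

## 6 Conclusion

Predicting each agent separately is enough for share guarantees. For envy-based guarantees, the number of agents predicted together must grow with $n$, but logarithmic growth suffices. For approximate EFX we determined the threshold asymptotically.

For EF1, a factor of $O(\log\log n)$ separates our bounds, and we have not closed this gap. We have also not optimized the constants. It remains open whether exact EF1 can be achieved efficiently from these predictions, and what survives when they are noisy.

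---

# Appendix

## A Omitted Proofs from Section 3

Both constructions have $n+1$ goods, all of positive value to everyone. If some bundle is empty, its owner violates $\alpha$-EF1, and hence $\alpha$-EFX, toward a bundle with at least two goods. We may therefore assume that **exactly one agent $j$ ends with two goods and everyone else ends with one**. Fix $K>1/\alpha$.

### Proof of Theorem 3.1

Split the agents into $k+1$ groups, each of size at least $2^{k-1}+1$. First, $n+1-2^k$ *early* goods arrive, each worth $K$ to everyone. Then $2^k$ *late* goods arrive, indexed either by all even subsets or by all odd subsets of $[k+1]$. The good $T$ is worth $K^2$ to the groups in $T$ and $1$ to the others.

On any $k$ groups, every pattern of values occurs exactly once among the late goods, for either parity. So both choices give the same predictions.

If some agent receives two early goods, the adversary chooses the even subsets. The recipient of $\varnothing$ has value $1$ and values each good of $A_j$ at $K$.

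Otherwise the adversary chooses the odd subsets. Then $A_j$ contains a late good $T$, and we pick a group $r\in T$. This group values exactly $2^{k-1}$ goods at $K^2$, so some member $i$ receives none of them. In particular, $i\ne j$ and $v_i(A_i)\le K$. Removing the other good of $A_j$ leaves a value of $K^2$ for $i$.

In both cases the ratio is at most $1/K<\alpha$. ∎

### Proof of Lemma 3.2

**Two lists with equal moments.** Let $a_i=32i^2$ for $0\le i\le k$. By Lagrange interpolation, every polynomial $P$ of degree at most $k$ satisfies $P(1)=\sum_{i=0}^k\lambda_iP(a_i)$, where
$$\lambda_0=\prod_{t\in[k]}\frac{32t^2-1}{32t^2}>0,\qquad\lambda_i=\frac1{32i^2}\prod_{t\in[k]\setminus\{i\}}\frac{32t^2-1}{32(t^2-i^2)}\quad(i\ge1).$$
We have $\prod_{t\in[k]\setminus\{i\}}|t^2-i^2|=(k-i)!\,(k+i)!/(2i^2)$. Hence, with $D=32^k(2k)!$, every $D\lambda_i$ is an integer. Moreover, for $i\ge1$,
$$|\lambda_i|\le\frac1{32i^2}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac1{16i^2},\qquad\text{so}\qquad\sum_{i\ge1}|\lambda_i|<\frac18.$$

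The *hot list* contains $D$ copies of $1$, and $D|\lambda_i|$ copies of $a_i$ for each $i$ with $\lambda_i<0$. The *cold list* contains $D\lambda_i$ copies of $a_i$ for each $i$ with $\lambda_i>0$. The two lists have equal power sums in degrees $0,\dots,k$. In particular, they have the same length $T$, and $D\le T\le2D$. All entries of the hot list are positive, while at most $T/8$ entries of the cold list are.

**Blocks.** Identify the types with $\mathbb F_q$, and let $w=\lfloor q/(32k^2)\rfloor$. Take either list. For each entry $a$, separately for each copy:

- choose a set $I_r\subseteq\mathbb F_q$ of size $aw$ for every type $r$;
- create one good for each polynomial $f$ over $\mathbb F_q$ of degree less than $k$;
- let type $r$ like this good if $f(r)\in I_r$.

The collection consists of all blocks obtained in this way. Their size is $b=Tq^k$, and
$$q\le b\le2(128k^2q)^k\le(2^{51}k^{14})^k.$$

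The values of a uniformly random $f$ at $t\le k$ distinct points are independent and uniform. So the number of goods liked by all of $t$ given types is $q^k\sum_a(aw/q)^t$, where $a$ runs over the list. This number is the same for every block, and inclusion–exclusion gives property 1. Any block built from the cold list has property 2.

For property 3, use the hot list and choose all the sets $I_r$ independently and uniformly. Fix two goods, possibly equal. Each type likes both, independently of the other types, with probability at least
$$\frac{w(w-1)}{q^2}\ge\frac1{(64k^2)^2}.$$
A given set of $\mathcal F$ therefore contains no such type with probability at most $\exp(-s/(2^{12}k^4))=e^{-256k^2}$.

There are at most $b^4$ choices of the two goods and the set. Since $\ln b\le14k\ln(16k)\le42k^2$, the union bound is less than $1$. ∎

### Proof of Theorem 3.3

Take $s,q,b$ from Lemma 3.2. Then $n\ge6b^2$, so there is a multiple $P$ of $b^2$ with $n/6\le P\le n/3$. Split the agents into two *sides* of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Divide each side as evenly as possible among the $q$ types. Each type then has at most $n/q$ agents on each side.

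The goods arrive in three phases.

- **Phase 1** has $n+1-P-b$ goods, each worth $K^2$ to everyone.
- **Phase 2** uses one block for each side. For every pair consisting of one good from each block, $P/b^2$ goods arrive. An agent values such a good at $K^3$ if her type likes the component from her side's block, and at $K$ otherwise.
- **Phase 3** uses one block. An agent values a good at $K^3$ if her type likes it, and at $1$ otherwise.

Any $k$ agents involve at most $k$ types. By property 1, their joint multiset in Phase 3 does not depend on the block. The same holds in Phase 2, where the joint multiset consists of $P/b^2$ copies of the product of one multiset for each side. The adversary can therefore announce the predictions first and choose each block when its phase begins.

**Case 1: some agent receives two goods before Phase 3.** The adversary completes Phases 1 and 2, choosing any blocks not yet fixed arbitrarily, and uses a cold block in Phase 3. A good that no type likes becomes the only good of some agent $i\ne j$. She has value $1$ and values both goods of $A_j$ at least $K$. This violates $\alpha$-EF1.

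**Case 2: no agent receives two goods before Phase 3.** We describe how the adversary plays as long as Case 1 has not occurred.

After Phase 1, exactly $P+b-1\le n/2-1$ bundles are empty. Let $Y$ be a side with at least half of them, and let $X$ be the other side. At least $n/4$ agents of $X$ hold a Phase 1 good. Call them *early agents*. They represent at least $q/4\ge s^2$ types.

Choose $s$ disjoint sets of $s$ such types. In Phase 2, the adversary gives $X$ a block that is hot for these sets, and gives $Y$ a cold block. For each good $h$ of the hot block, let $S_h$ be the set of types of early agents that like $h$. Then $|S_h|\ge s$.

At least $P/2$ agents of $Y$ have empty bundles before Phase 2, and fewer than $b$ bundles are empty after it. At most $P/8$ goods of Phase 2 are worth $K^3$ to anyone in $Y$. Hence at least
$$P/2-b-P/8\ge P/4\ge n/24$$
agents of $Y$ receive a good that they value at $K$. Call them *poor agents*. They represent a set $S^*$ of at least $q/24\ge s$ types.

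In Phase 3, the adversary uses a block that is hot for the family consisting of $S^*$ and the $b$ sets $S_h$. Write $A_j=\{g,g'\}$, where $g'$ arrives later and thus belongs to Phase 3.

- If $g$ is from Phase 1, take a poor agent who likes $g'$. She holds value $K$, and values $g$ at $K^2$ and $g'$ at $K^3$.
- If $g$ is from Phase 2, let $h$ be its component in the block of $X$. Take an early agent whose type is in $S_h$ and likes $g'$. She holds value $K^2$ and values both goods at $K^3$.
- If $g$ is from Phase 3, each set $S_h$ contains a type that likes both $g$ and $g'$. An early agent of this type holds value $K^2$ and values both goods at $K^3$.

In each case, the chosen agent holds a good from a phase that does not occur in $A_j$. So she is not $j$, and that good is her whole bundle. Her EF1 ratio toward $j$ is $1/K<\alpha$. ∎

## B Omitted Proofs from Section 4

### Proof of Lemma 4.1

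Let $\psi$ be a nonzero, finitely supported, integer-valued function on $\mathbb R^n$. Suppose that its marginals on all sets of at most $r$ coordinates vanish. We claim that $\sum|\psi|\ge2^{r+1}$.

The values of $\psi$ sum to zero, so its support has at least two points. This settles $r=0$. For $r\ge1$, choose a coordinate in which two support points differ. Restricting $\psi$ to either of these two coordinate values gives a nonzero function whose marginals on at most $r-1$ coordinates vanish. The two restrictions have disjoint supports, so the claim follows by induction.

The predictions of order $k$ for $X$ determine those of order $k-2$ for $Y$, including $|Y|$. If two different multisets were candidates for $Y$, the difference of their multiplicity functions would give $2|Y|\ge2^{k-1}$, a contradiction. ∎

### Proof of Theorem 4.3

Take $H$ and $R$ from Corollary 4.2, and let $L=2^{k-2}$.

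**Splitting $R$.** Put each arriving good of $R$ into one of $J$ parts, uniformly at random. Fix a part and an agent $i$ with $\tau_i=\max_{g\in R}v_i(g)>0$. Let $Z$ be her value for the part divided by $\tau_i$, and let $\nu=v_i(R)/(J\tau_i)$. By density, $\nu\ge L/J$.

For real $\lambda$, a good $g$ multiplies $e^{\lambda Z}$, in conditional expectation, by at most $\exp((e^\lambda-1)v_i(g)/(J\tau_i))$. The predictions fix $v_i(R)$, so $\mathbb E\,e^{\lambda Z}\le\exp((e^\lambda-1)\nu)$ even against an adaptive adversary. The usual Chernoff calculation gives
$$\Pr[|Z-\nu|>\varepsilon\nu]\le2e^{-\varepsilon^2L/(3J)}<\frac1{nJ}.$$
By a union bound and Lemma 2.3, we can split $R$ deterministically online so that every agent $i$ values every part within a factor $1\pm\varepsilon$ of $s_i=v_i(R)/J$.

**Assigning the parts.** Before any good arrives, form an offline instance consisting of $H$ and $J$ *tokens*, each worth $s_i$ to agent $i$. Let $(X_1,\dots,X_n)$ be an $\alpha$-EFX allocation of it, or an $\alpha$-EF1 allocation for the second claim. Allocate $H$ accordingly, and give the $t$-th part of $R$ to the owner of the $t$-th token. Then $v_i(A_i)\ge(1-\varepsilon)v_i(X_i)$.

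Some bundle has at least $1+1/\varepsilon$ tokens. Whether or not agent $i$ owns it, $\alpha$-EF1 gives $\alpha s_i\le\varepsilon\,v_i(X_i)$.

If the offline inequality from $i$ toward $j$ holds after removing a good $g\in H$, then
$$\alpha\,v_i(A_j\setminus\{g\})\le(1+\varepsilon)v_i(X_i).$$
If it holds after removing a token, then
$$\alpha\,v_i(A_j)\le(1+\varepsilon)\bigl(v_i(X_i)+\alpha s_i\bigr)\le(1+\varepsilon)^2v_i(X_i).$$
These two bounds cover all comparisons required by either notion, and $(1-\varepsilon)/(1+\varepsilon)^2\ge1-3\varepsilon$. ∎

## C Omitted Proofs from Section 5

### C.1 Proof of Lemma 5.3

For each pair $e=\{a,b\}$ of agents with $a<b$, define
$$\varphi_e(g)=\operatorname{sgn}(v_a(g)-v_b(g)),\qquad t_{ie}=\sum_{g\in R}v_i(g)\varphi_e(g),\qquad\pi_e=\frac{t_{ae}+t_{be}}2.$$
The numbers $t_{ie}$ lie in $[-1,1]$ and are determined by predictions of order $3$. Also, $t_{ae}-t_{be}=d_{ab}$. Let
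$$f_i(g)=\sum_e\operatorname{sgn}(t_{ie}-\pi_e)\,(\varphi_e(g)-\pi_e),\qquad x_i(g)=\frac1n+c\Bigl(f_i(g)-\frac1n\sum_\ell f_\ell(g)\Bigr).$$
Since $|f_i|\le n^2$, we have $|x_i-x_j|\le2n^2c=1/(4n^2)$. The entries of $x(g)$ sum to $1$, so it is a probability vector. Using $v_i(R)=1$,
$$\sum_gv_i(g)(f_i(g)-f_j(g))=\sum_e\bigl(\operatorname{sgn}(t_{ie}-\pi_e)-\operatorname{sgn}(t_{je}-\pi_e)\bigr)(t_{ie}-\pi_e).$$
Every term on the right is nonnegative, and the term for $e=\{i,j\}$ equals $d_{ij}$. ∎

### C.2 Proof of Proposition 5.2

A *run* is a maximal sequence of ordinary steps with no batch between them. We regard the increase of $\theta$ in Step 3 as the end of a run. Every agent is closed exactly once. So there are at most $n$ batches, with at most $2nM$ goods in total, and at most $n+1$ runs. We call runs and batches *periods*; there are at most $3n$ of them.

Let $r_j$ be agent $j$'s value for the currently unsettled goods. For a given period, let $\mu_j$ be her largest value for a good that is unsettled when the period starts. For an ordinary step on $g$, let $\xi_\ell(g)=\mathbf 1[g\in A_\ell]-p_\ell$.

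**Lemma C.1.** *Against any adaptive adversary, the following hold together with probability at least $1/4$.*

1. *For every run, all $j,\ell$, and every suffix $I$ of the run,*
$$\Bigl|\sum_{g\in I}v_j(g)\xi_\ell(g)\Bigr|\le\frac\delta2r_j+C\mu_j,$$
*where $r_j$ is taken at the start of $I$.*
2. *For all $j,\ell$ and every interval $I$ of the sequence of all ordinary steps,*
$$\Bigl|\sum_{g\in I}(v_j(g)-v_\ell(g))(\mathbf 1[g\in A_\ell]-x_\ell(g))\Bigr|\le\eta n\,d_{j\ell}.$$
3. *For all $i,j$, the bundle $A_j$ contains a good worth $\tau_i$ to $i$.*

*Proof.* We show that each item fails with probability at most $1/4$.

*Item 1.* Condition on the history at the start of the run, and assume $\mu_j>0$, since otherwise the sums vanish. For each integer $h\ge0$, let $W_h=2^hC\mu_j/\delta$. Sum $v_j(g)\xi_\ell(g)$ from the first moment in the run with $r_j\le W_h$ until the run ends. This is a martingale with total variance at most $\mu_jW_h$. By Kolmogorov's maximal inequality, its absolute value ever exceeds $\delta W_h/8$ with probability at most $64/(2^h\delta C)$.

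Summing over $h$, $j$, $\ell$ and the runs gives at most $128n^2(n+1)/(\delta C)\le1/4$. Outside this event, given $I$, take the least $h$ with $r_j\le W_h$ at the start of $I$. The sum over $I$ has absolute value at most $\delta W_h/4\le\max\{C\mu_j/4,\ \delta r_j/2\}$.

*Item 2.* By (1), the martingale $\sum(v_j(g)-v_\ell(g))\xi_\ell(g)$ has total variance at most $d_{j\ell}^2/L$. Its absolute value ever exceeds $\eta d_{j\ell}/4$ with probability at most $16/(\eta^2L)\le1/(4n^2)$. Otherwise, its sum over any interval is at most $\eta d_{j\ell}/2$ in absolute value. Replacing $p_\ell$ by $x_\ell(g)$ changes that sum by at most $\eta n\,d_{j\ell}/2$.

*Item 3.* At least $L-2nM\ge L/2$ goods worth $\tau_i$ to $i$ are allocated in ordinary steps. Each goes to $j$ with conditional probability at least $1/(2n)$. The total failure probability is at most $n^2e^{-L/(4n)}\le1/4$. ∎

From now on, assume the three items of Lemma C.1. Introduce a counter $\gamma$ that starts at $\delta$ and increases by $\delta$ at the end of each run. Then $\delta\le\gamma\le(n+2)\delta\le\eta$ throughout. Define
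$$D_{\ell j}=z_j-z_\ell-\theta d_{\ell j},\qquad u_{\ell j}=\max\{0,\ D_{\ell j}-\gamma r_j\}.$$
Let $\Gamma_j$ be the maximum of $D_{\ell j}$, and $U_j$ the maximum of $u_{\ell j}$, over all $\ell$ in $j$'s cluster, including $j$ itself. Thus $\Gamma_j\ge0$ and $U_j=\max\{0,\Gamma_j-\gamma r_j\}$. Initially every $u_{\ell j}$ is $0$, because $r_j=1$ and $n/L\le\delta$.

**Lemma C.2.** *A run increases each $u_{\ell j}$ by at most $4C\mu_j$.*

*Proof.* Let $\Delta=z_j-z_\ell$. An ordinary step on $g$ changes $\Delta$ by
$$v_j(g)\bigl(\xi_j(g)-\xi_\ell(g)+\eta(\rho_j-\rho_\ell)\bigr)+(v_j(g)-v_\ell(g))(\mathbf 1[g\in A_\ell]-x_\ell(g)).$$
The first summand is at most $2\mu_j$. If $\Delta>0$ before the step, then $\rho_j-\rho_\ell\le-1$.

Below, unprimed quantities refer to the start of the run and primed ones to its end. Let $I$ be the longest suffix of the run, possibly empty, in which $\Delta>0$ before every step. At the start of $I$, agent $j$'s value for the unsettled goods is $r_j'+v_j(I)$.

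If $I$ is the whole run, Lemma C.1 gives
$$\Delta'\le\Delta-\eta\,v_j(I)+\delta r_j+2C\mu_j+\eta n\,d_{\ell j}.$$
Otherwise, the step just before $I$ starts with $z_j\le z_\ell$, so
$$\Delta'\le2\mu_j-\eta\,v_j(I)+\delta(r_j'+v_j(I))+2C\mu_j+\eta n\,d_{\ell j}.$$
Since $\gamma'=\gamma+\delta\le\eta$, both cases yield
$$\Delta'-\gamma'r_j'\le\max\{0,\Delta-\gamma r_j\}+(2C+2)\mu_j+\eta n\,d_{\ell j}.$$
Subtracting $\theta'd_{\ell j}=(\theta+\eta n)d_{\ell j}$ proves the claim. ∎

We next examine the handouts in Step 6.

**Lemma C.3.** *Within a batch, the following hold for every agent $j$.*

1. *Just after $j$ receives a good $g$, we have $\Gamma_j\le v_j(g)$.*
2. *A handout to another agent increases no $D_{\ell j}$.*
3. *Suppose that $j$ receives nothing during a stage in which she sponsors the set $S$. Give each $g\in S$ a weight with $0\le\omega(g)\le\min\{v_j(g),\mu\}$, where $\mu\ge0$. Then the stage lowers $\Gamma_j$ by at least $\omega(S)/n-\mu$.*
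4. *Any good that $j$ receives in stage 2 is worth at most $\tau_j/2$ to her.*

*Proof.* *Item 1.* Let $a$ be the sponsor. For every $\ell$ in the cluster,
$$z_j+\theta d_{ja}\le z_\ell+\theta d_{\ell a}\le z_\ell+\theta d_{\ell j}+\theta d_{ja}.$$
So $\Gamma_j=0$ before the handout, and the handout raises it by at most $v_j(g)$.

*Item 2.* The score $z_j$ is unchanged, while $\theta$ and the other scores do not decrease.

*Item 3.* When $j$ sponsors $g$, the recipient $\ell$ satisfies $D_{\ell j}=\Gamma_j$. By (1), the handout lowers $D_{\ell j}$ by $v_\ell(g)+d_{\ell j}/L\ge v_j(g)$. If $S\neq\varnothing$, some recipient $\ell$ gets goods of $S$ with total weight at least $\omega(S)/n$. Just before the last of these, $\Gamma_j=D_{\ell j}$, and $D_{\ell j}$ has fallen by at least $\omega(S)/n-\mu$ since the stage began. Item 2 completes the argument, and also covers $S=\varnothing$.

*Item 4.* Let $\tau^*$ be the largest $\tau_i$ in the cluster. Any two members are joined by fewer than $n$ links, so their distance is at most $7n^2M\tau^*/\eta\le L\tau^*/8$. By (1), their values for each good differ by at most $\tau^*/8$. In particular, $\tau_j\ge7\tau^*/8$. The sponsor values the good at most $\tau^*/(2E)\le\tau^*/8$. Hence $j$ values it at most $\tau^*/4\le\tau_j/2$. ∎

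**Lemma C.4.** *Let $\Gamma_j^0$ be the value of $\Gamma_j$ just before the charge for a batch $B$. After stage 1, and also after stage 2,*
$$\Gamma_j\le\max\Bigl\{\mu_j,\ \Gamma_j^0-\frac{v_j(B)}{4n^2}+2\mu_j\Bigr\}.\tag{2}$$
*In particular, a batch increases $U_j$ by at most $2\mu_j$.*

*Proof.* By (1) and Lemma 5.3, the charge changes $D_{\ell j}$ by
$$\sum_{g\in B}\Bigl[v_j(g)(x_\ell(g)-x_j(g))+(v_\ell(g)-v_j(g))x_\ell(g)-\frac{d_{\ell j}}L\Bigr]\le\frac{v_j(B)}{4n^2}.$$

In round $t$, agent $j$'s first pick is worth at least her $2nt$-th largest value in $B$, whenever $|B|\ge2nt$. So her first picks have total value at least $v_j(B)/(2n)-\mu_j$.

If she receives nothing in stage 1, Lemma C.3(3) with $\omega=v_j$ gives (2) after that stage. Otherwise, Lemma C.3(1) and (2) give $\Gamma_j\le\mu_j$. The same two items show that stage 2 preserves (2).

Finally, the batch lowers $r_j$ by $v_j(B)$, and $\gamma\le1/(8n^2)$. This gives the bound on $U_j$. ∎

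**Lemma C.5.** *When all goods are settled, $\Gamma_j\le\tau_j$ for every $j$.*

*Proof.* Let $B$ be the batch in which $j$ is closed, and let $r_j'$ be her value for the goods that are unsettled after it. By Lemmas C.2 and C.4, we have $U_j\le12nC\tau_j\le E\tau_j$ before this batch. Hence
$$\Gamma_j^0\le E\tau_j+\gamma(r_j'+v_j(B)).$$

Before the preceding ordinary step, at least $M$ of her large goods were unsettled. So at least $M-1$ are unsettled when Step 2 begins. All of them enter $B$, because $\sigma_j\le\tau_j/(2E)$. Thus
$$v_j(B)\ge\frac{(M-1)\tau_j}{2E}\ge8n^2(E+2)\tau_j.$$
Substituting these bounds in (2), with $\gamma\le1/(8n^2)$, shows that after stage 1
$$\Gamma_j\le\max\{\tau_j,\ \gamma r_j'\}.\tag{3}$$

We claim that after stage 2,
$$U_j\le\tau_j-E\sigma_j.\tag{4}$$
The right side is at least $\tau_j/2$. So if $j$ receives a good in stage 2, then (4) follows from Lemma C.3(1), (2) and (4).

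Suppose that she receives none, so that (3) persists. If $\sigma_j=0$, then (3) implies (4). If $\sigma_j>0$, consider the unsettled goods outside $B$ when $\sigma_j$ was defined. At least $2M$ of them were worth at least $\sigma_j$ to her, and fewer than $M$ were large. So at least $M$ were medium. There are two cases.

- **At least $M/2$ of these remain unsettled after the batch.** Then $\gamma r_j'\ge\delta M\sigma_j/2\ge E\sigma_j$, and (3) implies (4).
- **At least $M/2$ of these end up in $B$.** Then $j$ picks at least $M/(4n)$ medium goods on her second turns. Apply Lemma C.3(3) with all weights equal to $\sigma_j$. Stage 2 lowers $\Gamma_j$ by at least $(M/(4n^2)-1)\sigma_j\ge E\sigma_j$. Together with (3), this gives (4).

Every later period has $\mu_j\le\sigma_j$. By Lemmas C.2 and C.4, these periods add at most $12nC\sigma_j\le E\sigma_j$ to $U_j$. At the end $r_j=0$, so $\Gamma_j=U_j\le\tau_j$. ∎

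**Completing the proof.** Fix $i\ne j$ and consider the final state.

If $i$ and $j$ share a cluster, Lemma C.5 and (1) give $D_{ij}\le\tau_j\le\tau_i+d_{ij}/L$.

Otherwise, let $\tau=\max\{\tau_i,\tau_j\}$. The runs add at most $E\tau$ to $u_{ij}$. A batch $B$ adds at most $3|B|\tau$, since each of $z_i$, $z_j$ and $\gamma r_j$ changes by at most $|B|\tau$ and $\theta$ only grows. As $i$ and $j$ are not linked, $D_{ij}\le7nM\tau\le\eta\,d_{ij}$.

In both cases,
$$z_j-z_i\le\tau_i+(\theta+\eta)d_{ij},\qquad\text{where }\theta\le(n+1)n\eta+4nM/L.$$

The final scores are $z_j=w_j+\sum_gv_j(g)(\mathbf 1[g\in A_j]-x_j(g))$. Therefore
$$\begin{aligned}w_j+v_i(A_j)-w_i-v_i(A_i)={}&(z_j-z_i)+\sum_g(v_i(g)-v_j(g))(\mathbf 1[g\in A_j]-x_j(g))\\&+\sum_gv_i(g)(x_j(g)-x_i(g)).\end{aligned}$$
The first sum is at most $(\eta n+2nM/L)d_{ij}$, by Lemma C.1(2) for ordinary steps and by (1) for goods in batches. The second sum is at most $-c\,d_{ij}$, by Lemma 5.3. Since $6nM/L\le\eta$ and $c=4n^2\eta$, the whole expression is at most
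$$\tau_i+\bigl((n+1)^2+1-4n^2\bigr)\eta\,d_{ij}\le\tau_i.$$

Together with Lemma C.1(3), this shows that Algorithm 1 succeeds with probability at least $1/4$. Lemma 2.3 gives a deterministic algorithm. ∎

### C.3 Proof of Theorem 5.1

Take $H$ and $R$ from Corollary 4.2, and let $L=2^{k-2}\ge2^{57}n^{32}$. If $R$ is empty, follow an offline EF1 allocation of $H$. Otherwise, rescale each valuation with $v_i(R)>0$ so that $v_i(R)=1$. This does not affect EF1.

Brustle et al. (2020) proved that, for nonnegative additive valuations, some allocation is EF1 and becomes envy-free after suitable payments to the agents. Apply this to $H$, and let $y_j$ be the negative of agent $j$'s payment. We obtain an EF1 allocation $(H_1,\dots,H_n)$ with
$$v_i(H_j)-v_i(H_i)\le y_j-y_i\qquad\text{for all }i,j.$$
Number the agents so that $y_1\le\dots\le y_n$, and set
$$w_1=0,\qquad w_{j+1}=w_j+\min\{y_{j+1}-y_j,\ 1/L\}.$$

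Allocate the goods of $H$ according to $(H_1,\dots,H_n)$. Allocate $R$ into $(R_1,\dots,R_n)$ by Proposition 5.2. For this call only, an agent with $v_i(R)=0$ is treated as valuing every good of $R$ at $1/|R|$, which preserves density. Let $A_j=H_j\cup R_j$.

An agent with $v_i(R)=0$ satisfies EF1 because the allocation of $H$ does. For any other agent $i$ and any $j\ne i$,
$$v_i(R_j)-v_i(R_i)\le\tau_i-(w_j-w_i).$$

**Case 1: $w_j-w_i\ge y_j-y_i$.** Adding the bounds for $H$ and $R$ gives $v_i(A_j)-v_i(A_i)\le\tau_i$. The bundle $R_j$ contains a good worth $\tau_i$ to $i$, so EF1 holds.

**Case 2: $w_j-w_i<y_j-y_i$.** Then $j>i$, and one of the gaps between them was truncated to $1/L$. So $w_j-w_i\ge1/L\ge\tau_i$, which gives $v_i(R_j)\le v_i(R_i)$. EF1 from $i$ toward $j$ now follows from EF1 on $H$. ∎
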